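# On Bayesian PCA: The Optimal Dimensionality Selection Threshold for k-Pass Variational Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian PCA prunes some components that are clearly visible in the sample spectrum. We determine how far a better trial distribution can lower its threshold. We consider Gaussian data with a fixed number of components, where the dimension $L$ and the sample size $M$ grow at a fixed ratio $\alpha=L/M\le1$. The latent variables may be integrated out exactly. The loadings may be drawn by any randomized algorithm that multiplies the sample covariance by $w$ vectors in each of $k$ passes and has $n$ parameter bits tuned on the data, where $k$ is fixed and $w(L+n)=o(L^2)$. We find the least free energy of such methods up to $o(L)$, and obtain an explicit threshold $\tau_k$. If all signals are below $\tau_k$, every trial distribution that does as well as the null model has vanishing loadings. Conversely, a Gaussian trial distribution in analytic form attains the bound and retains every signal above $\tau_k$. In units of the spectral detection limit, the variational Bayesian threshold diverges as $\alpha\to0$, whereas $\tau_0<2$ and $\tau_k=1+(\log 3)/(2k)+o(1/k)$ for every $\alpha$.

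## 1. Introduction

Probabilistic PCA (Tipping & Bishop, 1999) explains $L$-dimensional observations by a few latent variables and a matrix of loadings. When the prior variances of the loadings are learned, superfluous components can be switched off (Bishop, 1999). This effect is called *automatic dimensionality selection* (ADS).

Nakajima et al. (2011a) compared approximations to Bayesian PCA by viewing each as free energy minimization under a constraint. They found that partially Bayesian PCA (PB-PCA), which integrates out the latent variables and point-estimates the loadings, degenerates when the prior is learned. They recommended a column-wise independent form of empirical variational Bayesian PCA (EVB-PCA), whose solution is a thresholded singular value decomposition. Later work showed that relaxing column-wise to matrix-wise independence gains nothing (Nakajima et al., 2011b), and gave an explicit threshold and a recovery guarantee (Nakajima et al., 2015).

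Let us measure signal strength so that a component separates from the noise spectrum at strength $1$ (Baik et al., 2005). EVB-PCA then needs strength $2.51$ for a square matrix, and about $\sqrt{\log(M/L)}$ when the sample size $M$ is much larger than $L$. We ask how much of this loss can be removed, and at what computational price.

We measure the price by the number $k$ of passes over the data needed to draw the loadings from the trial distribution. Each pass handles $w$ vectors, and the sampler has $n$ bits of trainable parameters, with $w(L+n)=o(L^2)$. Training is unrestricted. For Gaussian data with a fixed number of components and fixed $L/M\le 1$, we first prove two positive results:

- Replacing the point estimate in PB-PCA by an isotropic Gaussian ($k=0$) gives a threshold $\tau_0$ strictly below that of EVB-PCA. It is below $2$ at every aspect ratio.
- For each $k$, an explicit polynomial filter gives a threshold $\tau_k$. These thresholds decrease to $1$, with $\tau_k^{2k}\to3$.

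Our main result is the matching lower bound:

- No $k$-pass family, Gaussian or not, has a free energy lower by order $L$, and none detects signals that are all below $\tau_k$. This holds for every rotation-invariant prior, and with the noise variance estimated.

Section 2 sets up the problem. Section 3 gives the construction, and Section 4 the lower bound. Section 5 discusses related work and scope, and Section 6 concludes. Proofs are in the appendices.

## 2. Formulation

In this section, we describe the model, the free energy, and the trial distributions that we compare.

### 2.1. Probabilistic PCA

The model for $Y\in\mathbb R^{L\times M}$ is $Y=BA^\top+\mathcal E$. The entries of $A\in\mathbb R^{M\times H}$ are independent $\mathcal N(0,1)$, those of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$, and $B=(b_1,\dots,b_H)\in\mathbb R^{L\times H}$ has a prior $\phi$. We require only that $\phi$ be invariant under $B\mapsto OB$ for orthogonal $O$. The usual choice has independent columns $b_h\sim\mathcal N_L(0,c_h^2I)$, where $c_h=0$ removes a component.

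The columns of $Y$ are independent draws from $\mathcal N_L(0,I+B^*B^{*\top})$, where $B^*\in\mathbb R^{L\times H}$ is deterministic. Thus the true noise variance is our unit. We fix $H$ and $\alpha=L/M\in(0,1]$, put $a=\sqrt\alpha$, and let $L\to\infty$. The eigenvalues of $B^{*\top}B^*$ are fixed numbers $a\lambda_1^*\ge\dots\ge a\lambda_H^*\ge0$. We call $\lambda_h^*$ the *strength* of component $h$, and write $\lambda_h=\max(\lambda_h^*,1)$.

Let $Y$ have singular values $\gamma_1\ge\dots\ge\gamma_L$ and left singular vectors $\omega_l$. The matrix $S=YY^\top/M$ has eigenvalues $x_l=\gamma_l^2/M$. Define
$$x(\lambda)=1+\alpha+a(\lambda+1/\lambda).$$
The following limits hold in probability (Baik & Silverstein, 2006). The empirical law of the $x_l$ tends to the Marchenko–Pastur law $\mu$ on $[(1-a)^2,(1+a)^2]$. Further, $x_h\to x(\lambda_h)$ for $h\le H$, while $x_{H+1}$ and $x_L$ tend to the edges of $\mu$.

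### 2.2. Empirical Bayesian Free Energy

Among trial distributions $r(A,B)$ with a given marginal $r(B)$, the free energy is least when $r(A|B)$ is the exact conditional posterior, as in PB-PCA. It then equals
$$F(r,\phi,\sigma)=\mathrm{KL}(r(B)\,\|\,\phi)-\langle\log p(Y|B,\sigma)\rangle_{r(B)},\tag{1}$$
where $\langle\cdot\rangle_r$ denotes expectation. Under $p(Y|B,\sigma)$, the columns of $Y$ are independent $\mathcal N_L(0,\sigma^2I+BB^\top)$. A lower bound on (1) applies to every choice of $r(A|B)$.

The empirical Bayesian procedure minimizes (1) over $r$, $\phi$ and $\sigma$. Let $F_0=\min_\sigma\{-\log p(Y|0,\sigma)\}$ be the free energy of the null model, and define the *gain* $\mathcal G=2(F_0-F)/L$. Write $BB^\top=\sigma^2\sum_{h\le H}\theta_hu_hu_h^\top$ with orthonormal $u_h$ and $\theta_1\ge\dots\ge\theta_H\ge0$. Then
$$\mathcal G=\Big\langle\sum_h\Big[\beta(\theta_h)\frac{u_h^\top Su_h}{\sigma^2}-\frac{\log(1+\theta_h)}\alpha\Big]\Big\rangle_r-\frac2L\mathrm{KL}(r\|\phi)-M(\xi-1-\log\xi),\tag{2}$$
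where $\beta(\theta)=\theta/(\alpha(1+\theta))$ and $\xi=\operatorname{tr}S/(L\sigma^2)$.

EVB-PCA instead makes $A$ and $B$ independent under $r$. In our units, its solution is as follows.

**Proposition 1** (Nakajima et al., 2015). *For given $\sigma$, EVB-PCA thresholds the singular values at $\sigma\sqrt{Mx(\tau_{\rm EVB})}$, where $\tau_{\rm EVB}>1$ is the unique positive zero of*
$$G_{\rm EVB}(\lambda)=\lambda/a-\alpha^{-1}\log(1+a\lambda)-\log(1+\lambda/a).$$

### 2.3. k-Pass Trial Distributions

One pass through the samples multiplies $S$ by a block of vectors. This suggests the following measure of cost.

**Definition 1.** Fix $k\ge0$. A *$k$-pass family* is given, for each $L$, by an algorithm that receives a parameter string of $n$ bits and a random seed independent of $Y$. In each of $k$ rounds, it chooses at most $w$ vectors adaptively and receives their products with $S$. It then outputs $B$. We require $w\ge H$ and
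$$w(L+n)=o(L^2).\tag{3}$$
The members of the family are the laws of $B$ given $Y$, one for each parameter string.

All other computation is free and may be any measurable map. The parameter string, $\phi$ and $\sigma$ may be chosen with full access to $Y$.

The case $k=0$ includes Gaussians, mixtures and normalizing flows described by $o(L^2)$ bits. The gradient of $\log p(Y|B,\sigma)$ depends on the data only through $SB$. Hence $k$-pass families include these distributions followed by $k$ learned Langevin steps, in the spirit of Salimans et al. (2015).

## 3. Behavior of Filtered VB-PCA

In this section, we construct a $k$-pass trial distribution by passing white noise through a polynomial in $S$.

### 3.1. Analytic-Form Filter

Let $\mathcal P_k$ be the set of real polynomials of degree at most $2k$ that are nonnegative on $\mathbb R$. Each $P\in\mathcal P_k$ equals $p^2+\tilde p^2$ for some $p,\tilde p$ of degree at most $k$. For independent standard Gaussian vectors $z,\tilde z$, the vector $p(S)z+\tilde p(S)\tilde z$ has covariance $P(S)$. Horner's rule computes it in $k$ passes, with one vector per pass.

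Fix $\lambda\ge1$, and put $s_\lambda=\lambda+1/\lambda$ and $x=x(\lambda)$. Define
$$e_0=-a,\qquad e_{j+1}=\frac1{s_\lambda-e_j}.\tag{4}$$
This sequence increases strictly to $1/\lambda$, and $e_1>0$. Define polynomials in $s$ by $\pi_{-1}=-a$, $\pi_0=1$ and $\pi_{j+1}=s\pi_j-\pi_{j-1}$, so that $e_j=\pi_{j-1}(s_\lambda)/\pi_j(s_\lambda)$. With $t=1+\alpha+as$ and $s=\zeta+1/\zeta$, set
$$q_j(s)=\frac{\pi_j(s)-e_{j+1}\pi_{j+1}(s)}{s_\lambda-s},\qquad \eta=\frac{a(e_{k+1}-e_k)}{a+e_{k+1}},$$
$$g(\zeta)=\frac{\zeta^k\,[(1+\eta\zeta)q_k(s)-\zeta q_{k-1}(s)]}{\sqrt{e_{k+1}}},\qquad P_\lambda(t)=\frac{g(\zeta)g(1/\zeta)}{at}.\tag{5}$$

**Lemma 1.** *$P_\lambda$ belongs to $\mathcal P_k$ and is strictly positive on $\mathbb R$. For every polynomial $Q$ of degree at most $2k$,*
$$\int\frac{Q}{P_\lambda}\,d\mu=\int(x-t)\,Q\,d\mu.\tag{6}$$
*Moreover, $\int\log(aP_\lambda)\,d\mu=W(e_{k+1})$, where*
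$$W(v)=\frac1\alpha\Big(\log v+1-\frac{xv}{a+v}\Big)+\Big(1-\frac1\alpha\Big)\log\frac{a+v}x.$$

Eq. (6) is the optimality condition for maximizing $\int[\log P-(x-t)P]\,d\mu$ over $\mathcal P_k$.

### 3.2. Analytic-Form Solution

The gain from a component of strength $\lambda\ge1$ will turn out to be
$$\boxed{\;G_k(\lambda)=\int_{e_{k+1}}^{\lambda}\frac{\lambda+\lambda^{-1}-v-v^{-1}}{(v+\sqrt\alpha)^2}\,dv.\;}\tag{7}$$
The integrand is positive on $(1/\lambda,\lambda)$ and negative on $(e_{k+1},1/\lambda)$. The negative part is the cost of stopping after $k$ passes.

**Lemma 2.** *There is a unique $\tau_k>1$ such that $G_k<0$ on $[1,\tau_k)$ and $G_k>0$ on $(\tau_k,\infty)$. For $\lambda\ge\tau_k$, the number $\rho(\lambda)=1-\int P_\lambda\,d\mu/\beta(a\lambda)$ is positive.*

We now define *filtered VB-PCA*. Put $\hat\sigma^2=\operatorname{tr}S/L$ and
$$\underline\gamma^{(k)}=\hat\sigma\sqrt{L+M+\sqrt{LM}\,(\tau_k+1/\tau_k)}.\tag{8}$$
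The columns of $B$ are independent, and the prior is the usual Gaussian one. If $\gamma_h\le\underline\gamma^{(k)}$, set $c_h=0$ and $b_h=0$. Otherwise, let $\hat\lambda_h>\tau_k$ solve $x(\hat\lambda_h)=x_h/\hat\sigma^2$, and set
$$c_h^2=\frac{\hat\sigma^2a\hat\lambda_h}L,\qquad r(b_h)=\mathcal N_L\Big(c_h\sqrt{L\rho(\hat\lambda_h)}\;\omega_h,\ \ \frac{c_h^2}{\beta(a\hat\lambda_h)}P_{\hat\lambda_h}(S/\hat\sigma^2)\Big).\tag{9}$$
We store each mean entry and filter coefficient to precision $L^{-2}$, using $O(\log L)$ bits. This gives a $k$-pass family with $w=H$ and $n=O(L\log L)$.

**Theorem 1.** *In the setting of Section 2.1, suppose that no $\lambda_h$ equals $\tau_k$. With probability tending to one, filtered VB-PCA retains exactly the components with $\lambda_h^*>\tau_k$. Its gain converges in probability to*
$$\mathcal G_k^*=\sum_{h=1}^H\max\{G_k(\lambda_h),0\}.$$

For $k=0$, the covariance in (9) is isotropic. The method is then PB-PCA with its delta function widened to a Gaussian.

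### 3.3. Comparison with EVB-PCA

**Theorem 2.** *For every $\alpha\in(0,1]$,*
$$\min(\tau_{\rm EVB},2)>\tau_0>\tau_1>\dots>1,\qquad\lim_{k\to\infty}\tau_k^{2k}=3.$$
*In contrast, $\tau_{\rm EVB}/\sqrt{\log(1/\alpha)}\to1$ as $\alpha\to0$.*

For square matrices the comparison is especially simple. The EVB threshold solves $e^\tau=1+2\tau+\tau^2$, while $\tau_0$ solves $e^\tau=1+\tau+\tau^2$. Table 1 gives numerical values.

*Table 1. Signal strength needed for a component to be retained. The spectral detection limit is 1.*

| | EVB | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
| $\alpha=1$ | 2.51 | 1.79 | 1.32 | 1.20 | 1.15 |
| $\alpha=0.01$ | 2.83 | 1.61 | 1.29 | 1.19 | 1.14 |

## 4. Behavior of Arbitrary k-Pass Families

Filtered VB-PCA is Gaussian, is column-wise independent, and has few parameters. In this section, we show that none of these restrictions costs anything at order $L$.

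**Theorem 3.** *In the setting of Section 2.1, fix any $k$-pass family.*

*(i) For every $\delta>0$, with probability tending to one,*
$$F(r,\phi,\sigma)\ge F_0-\frac L2(\mathcal G_k^*+\delta)$$
*holds simultaneously for all members $r$, all rotation-invariant priors $\phi$, and all $\sigma>0$.*

*(ii) Suppose that no $\lambda_h$ equals $\tau_k$, and that a data-dependent choice of $(r,\phi,\sigma)$ has gain at least $\mathcal G_k^*-o_P(1)$. Draw $B$ from $r$. Then the $h$-th largest eigenvalue of $B^\top B$ converges in probability to $a\lambda_h^*$ if $\lambda_h^*>\tau_k$, and to zero otherwise.*

Thus every asymptotically optimal method makes the same selection as (8). When all signals are weak, $\mathcal G_k^*=0$, and we obtain a statement about all methods.

**Corollary 1.** *Suppose that $\lambda_1^*<\tau_k$. In any $k$-pass family, any choice of $(r,\phi,\sigma)$ with $F\le F_0+o_P(L)$ has $\|B\|\to0$ in probability under $r$.*

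In particular, free energy minimization misses the signals whenever the null model is among its options. By Theorems 1 and 2, the number of passes necessary and sufficient to retain a single signal of strength $1+\delta$ is
$$(1+o(1))\frac{\log3}{2\delta}\qquad(\delta\to0),$$
where $L\to\infty$ is taken first.

The proof runs the sampler many times on the same data. The outputs lie in one block Krylov space. Outside a small exceptional subspace, they are spread over the spectrum of $S$ like polynomially filtered noise. The failure probability is small enough for a union bound over all parameter strings. The exceptional subspace can carry the posterior mean, but it is shared by so many draws that it carries negligible entropy per draw. What remains is a variational problem over polynomials, which Lemma 1 solves.

## 5. Discussion

### 5.1. Relation to Earlier Work

Integrating out some variables before making a variational approximation is the idea of collapsed VB (Teh et al., 2007). Polynomial samplers for Gaussians are also well known (e.g., Fox & Parker, 2017). Without any constraint on the posterior, the free energy is governed by spherical integrals (Guionnet & Maïda, 2005; Guionnet & Husson, 2022). Our grouping of eigenvalues into bins follows that literature. Lemma 1 uses the classical Bernstein–Szegő measures, and (6) is a moment condition of the type studied by Georgiou & Lindquist (2003).

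The closest lower bounds concern Gaussian sampling from matrix–vector products (Chewi et al., 2023; Zhou & Suzuki, 2026), including parallel rounds (Dogariu, 2026). They bound the order of the query complexity for accurate sampling from specially chosen hard instances. Lemma 5 below is a simple form of the block Krylov reduction of Chewi et al. Removing stored information by solving many instances at once is an idea from complexity theory (Aaronson, 2005; Chung et al., 2020). What is new here is the exact optimum for each $k$, on the data of the PCA model itself and in the presence of data-dependent parameters.

### 5.2. Scope of the Lower Bound

Condition (3) cannot be dropped. With $w=L$, one pass reveals $S$. With $n$ of order $L^2\log L$, the parameter string can store $S$. In either case, filters of any fixed degree can be simulated.

Theorem 3 limits the methods that select a dimension by the free energy of a trial distribution. It does not limit rank estimation in general: comparing the eigenvalues with the noise edge detects every fixed strength above $1$. The theorem resolves the free energy up to $o(L)$, so pruned loadings are shown to vanish in the limit, and need not be exactly zero. Finally, $k$ counts only the passes used to draw $B$. It excludes training and the product with $Y^\top$ needed to draw $A$ given $B$.

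## 6. Conclusion

For a fixed number of components and $L\le M$, we determined the exact trade-off between sampling passes and the ADS threshold under the budget (3). The threshold of EVB-PCA can be lowered while keeping an analytic solution, and by an unbounded factor for very rectangular data. With $k$ passes it can be lowered to $\tau_k$ and no further. The trade-off when $H$ grows with $L$ remains open.

## Appendix A. Proof of Lemma 1

Write $e=e_k$ and $e'=e_{k+1}$. In the variable $s\in[-2,2]$, we have $d\mu=\sqrt{4-s^2}\,ds/(2\pi t)$, and the $\pi_j$, $j\ge0$, are the orthonormal polynomials of $\mu$. Also $t=(1+a\zeta)(1+a/\zeta)$.

We use the following classical fact (Geronimo & Case, 1980; Damanik & Simon, 2006).

> Let a finite measure $\nu$ have orthonormal polynomials $p_j$ with leading coefficients $\kappa_j>0$, with $p_{-1}=0$, and let $\eta\in\mathbb R$. Put $g(\zeta)=\zeta^k[(1+\eta\zeta)p_k(s)-(\kappa_{k-1}/\kappa_k)\zeta p_{k-1}(s)]$. All zeros of this polynomial in the closed unit disc are real. If none lies in $(-1,1)$, then the measure $\sqrt{4-s^2}\,ds/(2\pi|g(\zeta)|^2)$ on $[-2,2]$ has the same moments as $\nu$ up to order $2k$.

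Here $g$ is the Jost function of a Jacobi matrix. That matrix keeps the first $k$ diagonal and off-diagonal entries of the Jacobi matrix of $\nu$, has next diagonal entry $-\eta$, and is free thereafter.

Take $d\nu=(s_\lambda-s)\,d\mu$. By its definition, $q_j$ is $\nu$-orthogonal to polynomials of lower degree. Its leading coefficient and its squared norm both equal $e_{j+1}$, and $q_{-1}=0$. So $p_j=q_j/\sqrt{e_{j+1}}$, and $g$ is the polynomial in (5). It has degree at most $2k+1$, and $g(0)=\sqrt{e'}$. We locate its real zeros.

*Positive $\zeta$.* The Christoffel–Darboux formula gives
$$q_j(s)=\sum_{i=0}^j\pi_i(s_\lambda)\pi_i(s)\big/\pi_{j+1}(s_\lambda).\tag{10}$$
Recursion (4), applied at $s\ge2$, gives $\pi_{i+1}(s)\ge\zeta\pi_i(s)>0$. Also $\pi_{i+1}(s_\lambda)\ge\pi_i(s_\lambda)/e'$ for $0\le i\le k$. Shifting the index in (10) yields $q_k>\zeta q_{k-1}\ge0$. Hence $g(\zeta)>0$.

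*Negative $\zeta$.* Write $\zeta=-1/v$ with $v>0$, and let $d_j=-\pi_{j-1}(s)/\pi_j(s)$. Then $d_0=a$ and $d_{j+1}=1/(v+1/v-d_j)$. This increasing map has fixed points $v$ and $1/v$. Since $a\le1$, every $d_j$ lies between $a$ and $\min(v,1/v)$. Thus $\pi_k(s)\ne0$, and $v-d_k$ is zero or has the sign of $v-a$. Substitution gives
$$\frac{v(s_\lambda-s)\sqrt{e'}}{\zeta^k\pi_k(s)}\,g(\zeta)=\frac{e'(e'-e)}{v(a+e')}(v-a)+(v-d_k)\big[1+e'(v-\eta)\big].$$
The last bracket is positive, because $e'<1$ and $\eta\le a$. The right side therefore vanishes only at $v=a$, and only to first order.

It follows that $g_1(\zeta)=g(\zeta)/(1+a\zeta)$ is a polynomial of degree at most $2k$. It is positive on $\mathbb R$ and has no zero in the closed unit disc. Hence $aP_\lambda=g_1(\zeta)g_1(1/\zeta)$ is a polynomial in $s$ of degree at most $2k$, positive on $\mathbb R$. The measure in the quoted fact is $d\mu/(aP_\lambda)$. Since $x-t=a(s_\lambda-s)$, Eq. (6) follows.

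Finally, $\int(\zeta^j+\zeta^{-j})\,d\mu$ equals $-a$ for $j=1$ and $(1-1/\alpha)(-a)^j$ for $j\ge2$. This is seen by expanding $1/t$ in Chebyshev polynomials of the second kind, and by continuity at $a=1$. Integrating the Taylor series of $\log g_1$ gives
$$\int\log(aP_\lambda)\,d\mu=\Big(1+\frac1\alpha\Big)\log g_1(0)-\frac{g_1'(0)}{a\,g_1(0)}+\Big(1-\frac1\alpha\Big)\log g_1(-a).$$
By (10), $\zeta^kq_k=e'[1+(a+e)\zeta+O(\zeta^2)]$. Using $s_\lambda=e+1/e'$, we get
$$\frac{g_1'(0)}{g_1(0)}=\eta+e=\frac1a\Big(\frac{xe'}{a+e'}-1\Big).$$
At $\zeta=-a$ we have $\pi_j=(-1/a)^j$ and $s_\lambda-s=x/a$. This gives $g_1(-a)=(a+e')/(x\sqrt{e'})$ for $a<1$, and the value is not needed for $a=1$. The three terms sum to $W(e')$. ∎

## Appendix B. Proofs of Lemma 2 and Theorems 1 and 2

### B.1. The One-Component Problem

For $P\in\mathcal P_k$, define
$$\Omega(\beta,x,P)=\beta x\Big(1-\int P\,d\mu\Big)+\beta\int tP\,d\mu+\int\log P\,d\mu.$$
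Let $\Psi(\beta,x)$ be its supremum subject to $\int P\,d\mu\le1$. For $\beta\ge0$, $\Psi$ is nonnegative (take $P=1$), and is nondecreasing and $\beta$-Lipschitz in $x$. Put
$$f(\theta,\lambda)=\Psi(\beta(\theta),x(\lambda))-\alpha^{-1}\log(1+\theta).$$

**Lemma 3.** *For $\lambda\ge1$ and $\theta\ge0$, we have $f(\theta,\lambda)\le\max\{G_k(\lambda),0\}$. If $G_k(\lambda)>0$, the inequality has a uniform positive gap outside any neighborhood of $\theta=a\lambda$. If $G_k(\lambda)<0$, the same holds outside any neighborhood of $\theta=0$.*

*Proof.* Jensen's inequality gives $f(0,\lambda)=0$. Let $\theta>0$, $\beta=\beta(\theta)$ and $x=x(\lambda)$. Apply $\log z\le z-1$ to $z=\beta P/P_\lambda$, and use Lemma 1. For every $P\in\mathcal P_k$, whatever its integral,
$$\Omega(\beta,x,P)-\frac{\log(1+\theta)}\alpha\le\psi_\lambda(\theta):=\beta x-1-\log(a\beta)-\frac{\log(1+\theta)}\alpha+W(e_{k+1}),\tag{11}$$
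with equality at $P=P_\lambda/\beta$.

Differentiation gives $d\psi_\lambda/d\beta=x(\lambda)-x(\theta/a)$. So $\psi_\lambda$ increases strictly on $[a/\lambda,a\lambda]$, and then decreases strictly to $-\infty$.

Next, $W'(v)=(v+1/v-s_\lambda)/(a+v)^2$. For $v\in\{\lambda,1/\lambda\}$ we have $x=(1+av)(1+a/v)$, and substitution gives $\psi_\lambda(av)=W(e_{k+1})-W(v)$. Therefore
$$\psi_\lambda(a\lambda)=G_k(\lambda),\qquad\psi_\lambda(a/\lambda)<0.\tag{12}$$
This settles $\theta\ge a/\lambda$. For $0<\theta<a/\lambda$, put $\lambda'=a/\theta>\lambda$. Then
$$f(\theta,\lambda)\le f(\theta,\lambda')\le\psi_{\lambda'}(a/\lambda')<0.$$
This upper bound is continuous in $\theta$ on $(0,a/\lambda]$, which gives the uniform gaps. ∎

### B.2. Proof of Lemma 2

By (7), $G_k$ is continuous, $G_k(1)<0$, and $G_{k+1}>G_k$. For $k=0$ we have $aP_\lambda=e_1$, so (11) and (12) give
$$G_0(\lambda)=\int_0^\lambda\frac{v+a}{1+av}\,dv-\log(1+a\lambda+\lambda^2).\tag{13}$$
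Hence $G_k(\lambda)\to\infty$ as $\lambda\to\infty$.

Suppose that $G_k(\lambda)\ge0$, and put $\beta=\beta(a\lambda)$ and $P=P_\lambda/\beta$. The function $\Omega(\beta,\cdot,P)$ is affine with slope $\beta\rho(\lambda)$. Applying (11) at strength $1$ to this $P$ gives
$$G_k(\lambda)-\beta\rho(\lambda)\,[x(\lambda)-x(1)]\le\psi_1(a\lambda)\le\psi_1(a)=G_k(1)<0.$$
Thus $\rho(\lambda)>0$, and $P$ is admissible in the definition of $\Psi$. Since the slope is positive, $f(a\lambda,\lambda')>0$ for every $\lambda'>\lambda$. Lemma 3 then gives $G_k(\lambda')>0$. So $G_k$ has exactly one zero, with the stated signs on either side. ∎

### B.3. Proof of Theorem 1

We have $\hat\sigma\to1$ and $x_h\to x(\lambda_h)$, and (8) equals $\hat\sigma\sqrt{Mx(\tau_k)}$. This proves the claim on selection, and shows that $\hat\lambda_h\to\lambda_h$ for the retained components.

For a retained $h$, put $\theta_h^\circ=a\lambda_h$, $P_h=P_{\lambda_h}/\beta(\theta_h^\circ)$ and $\rho_h=\rho(\lambda_h)$. The polynomial $P_h$ is bounded away from zero on compact sets. So neither the outlying eigenvalues nor the rounding affects the limits below. The formula for the divergence between Gaussians gives
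$$\frac2L\mathrm{KL}\big(r(b_h)\,\|\,\mathcal N_L(0,c_h^2I)\big)\to\rho_h+\int(P_h-1-\log P_h)\,d\mu=-\int\log P_h\,d\mu.$$

The columns are independent, have orthogonal means up to rounding, and have covariances of norm $O(1/L)$. Hence, on the retained columns and in mean square under $r$,
$$B^\top B\to\operatorname{diag}(\theta_h^\circ),\qquad B^\top SB\to\operatorname{diag}\Big(\theta_h^\circ\Big[\rho_hx(\lambda_h)+\int tP_h\,d\mu\Big]\Big).$$
The sum in (2) equals
$$\alpha^{-1}\big[\sigma^{-2}\operatorname{tr}\big((\sigma^2I+B^\top B)^{-1}B^\top SB\big)-\log\det(I+B^\top B/\sigma^2)\big].$$
The first term is bounded and the second is Lipschitz in $B^\top B$, so the expectations converge. Also $\xi=1$. By the equality case of (11) and by (12), component $h$ contributes $G_k(\lambda_h)$. ∎

### B.4. Proof of Theorem 2

Since $G_{k+1}>G_k$, we have $\tau_{k+1}<\tau_k$. By (13), $G_0-G_{\rm EVB}=\log(x/(x-1))>0$ with $x=x(\lambda)$, so $\tau_0<\tau_{\rm EVB}$. Pairing $v=1\pm z$ gives
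$$\int_0^2\frac{v+a}{1+av}\,dv=2-(1-a)\int_0^1\frac{2az^2\,dz}{(1+a)^2-a^2z^2}\ge2-\frac29(1-a).$$
Also $\log(5+2a)\le\log7-\frac27(1-a)$. Thus $G_0(2)\ge2-\log7>0$, and $\tau_0<2$.

For $\lambda=\exp(u)$, we have $\pi_j(s_\lambda)=[\sinh((j+1)u)+a\sinh(ju)]/\sinh u$. Take $u=z/k$ with fixed $z>0$. Then $k(1-e_{k+1})\to z\coth z$. Substituting $v=\exp(y/k)$ in (7),
$$(1+a)^2k^3G_k(\lambda)\to\int_{-z\coth z}^z(z^2-y^2)\,dy=\frac{z^3}3(1+\coth z)^2(2-\coth z).$$
The limit changes sign only at $z=\frac12\log3$. By Lemma 2, $k\log\tau_k\to\frac12\log3$.

Finally, for fixed $c>0$ and $\alpha\to0$,
$$G_{\rm EVB}\big(c\sqrt{\log(1/\alpha)}\big)=\tfrac12(c^2-1+o(1))\log(1/\alpha).$$
This locates its unique positive zero. ∎

## Appendix C. Proof of Theorem 3

A *frame* is a matrix with orthonormal columns. Below, $\varpi$ ranges over the permutations of $\{1,\dots,H\}$, and $\|\cdot\|$ is the operator norm.

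### C.1. Decoupling the Columns

**Lemma 4.** *Let $\beta_1\ge\dots\ge\beta_H\ge0$ and $X\in\mathbb R^{L\times H}$. Let $\mathbf P(t)$ be a symmetric $H\times H$ matrix polynomial of degree at most $2k$, positive semidefinite on $\mathbb R$. Put*
$$T=X^\top X+\int\mathbf P\,d\mu,\qquad R=X^\top SX+\int t\mathbf P\,d\mu.$$
*If $T=I$, then*
$$\sum_h\beta_hR_{hh}+\int\log\det\mathbf P\,d\mu\le\max_\varpi\sum_h\Psi(\beta_h,x_{\varpi(h)}).$$

*Proof.* The pairs $(X,\mathbf P)$ with $T=I$ form a compact set. The left side is upper semicontinuous by Fatou's lemma, and is finite at $(0,I)$. Take a maximizer. Replacing it by $(XO,O^\top\mathbf PO)$ for a suitable orthogonal $O$ makes $R$ diagonal with decreasing entries, and does not lower the objective.

Let $\mathbf P_\delta=(1-\delta)\mathbf P+\delta\operatorname{diag}\mathbf P$. The corresponding $T_\delta$ and $R_\delta$ differ from $I$ and $R$ by $\delta$ times matrices with zero diagonal. Hence $\log\det T_\delta=O(\delta^2)$, and the diagonal of $T_\delta^{-1/2}R_\delta T_\delta^{-1/2}$ is that of $R$ up to $O(\delta^2)$. By concavity of $\log\det$, the feasible pair $(XT_\delta^{-1/2},\,T_\delta^{-1/2}\mathbf P_\delta T_\delta^{-1/2})$ raises the objective by at least
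$$\delta\int(\log\det\operatorname{diag}\mathbf P-\log\det\mathbf P)\,d\mu-O(\delta^2).$$
Maximality and the equality case of Hadamard's inequality force $\mathbf P$ to be diagonal.

Then $X^\top X$ and $X^\top SX$ are diagonal too. The Rayleigh quotients of the nonzero columns of $X$ are therefore the eigenvalues of a compression of $S$. By interlacing, they are bounded by $x_{\varpi(h)}$ for some $\varpi$. Column $h$ has squared norm $1-\int\mathbf P_{hh}\,d\mu$. So the objective is at most $\sum_h\Omega(\beta_h,x_{\varpi(h)},\mathbf P_{hh})$. ∎

### C.2. Reduction to a Krylov Space

**Lemma 5** (cf. Chewi et al., 2023). *Let $S=O^\top\Lambda O$, with $\Lambda$ fixed and diagonal, and $O$ Haar distributed. Suppose that a deterministic algorithm makes $k$ passes with $m$ vectors each and outputs at most $m$ vectors, where $(k+1)^2m\le L$. On an enlarged probability space, there is a standard Gaussian matrix $Z\in\mathbb R^{L\times(k+1)m}$ such that $O$ maps every output into the column span of $(Z,\Lambda Z,\dots,\Lambda^kZ)$.*

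*Proof.* Regard the output as batch $k+1$, and let $\mathcal K_0=\{0\}$. At step $j$, choose an $m$-column frame $E_j$ orthogonal to $\mathcal K_{j-1}$ such that $\mathcal Q_j=\mathcal K_{j-1}\oplus\operatorname{span}E_j$ contains batch $j$. Reveal $OE_j$, and then reveal $O^\top$ on $\Lambda O\mathcal Q_j$. This determines the answers to batch $j$. It also determines $O$ on $\mathcal K_j=\mathcal Q_j+S\mathcal Q_j$.

Each step evaluates $O$ or $O^\top$ at vectors determined by the past. So, conditionally, $O$ remains uniform among the orthogonal matrices with the revealed restriction. Given the past, $OE_j$ is therefore a uniform frame in $(O\mathcal K_{j-1})^\perp$.

Multiply this frame by an independent copy of the triangular QR factor of a standard Gaussian $m$-column matrix in that space. Add independent standard Gaussian columns in $O\mathcal K_{j-1}$. The result $Z_j$ is standard Gaussian, is independent of the past, and satisfies $O\mathcal Q_j=O\mathcal K_{j-1}+\operatorname{span}Z_j$. By induction, $O\mathcal Q_j$ lies in the span of $\Lambda^i(Z_1,\dots,Z_j)$, $i<j$. Take $Z=(Z_1,\dots,Z_{k+1})$. ∎

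### C.3. Entropy of Repeated Draws

Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ depend only on $k,H,\alpha,\lambda_1$, while $c_\varepsilon$ and $C_\varepsilon$ may also depend on $\varepsilon$. By (3), we can choose integers $\ell$ and $N$ with
$$1+n/L=o(\ell),\qquad\ell=o(N),\qquad Nw=o(L).\tag{14}$$

Divide the support of $\mu$, from right to left, into intervals $\Delta_1,\dots,\Delta_J$ of mass $1/J$, with $J$ so large that each has length at most $\varepsilon$. Starting at index $H+1$, divide the eigenvalues into $J$ consecutive blocks of size $L_0=\lfloor(L-H)/J\rfloor$. Let $\Pi_1,\dots,\Pi_J$ be their spectral projectors. Then $\Pi_0=I-\sum_{i\ge1}\Pi_i$ has rank at most $H+J$.

Call the spectrum *typical* if $|x_h-x(\lambda_h)|\le\varepsilon$ for $h\le H$, and every eigenvalue in block $i$ is within $2\varepsilon$ of every point of $\Delta_i$. This has probability tending to one.

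Let $\mathcal V$ be the set of tuples $V=(V_1,\dots,V_J)$ of subspaces $V_i\subset\operatorname{range}\Pi_i$ of dimension $\ell'=C_\varepsilon\ell$. The constant is fixed in the proof of Lemma 7. Let $\Pi_i^V$ project onto $\operatorname{range}\Pi_i\ominus V_i$. For an $L\times H$ frame $U$, put
$$\Xi_V(U)=\frac1J\sum_{i=1}^J\log\det\big(JU^\top\Pi_i^VU+\varepsilon I\big).$$
This function is bounded uniformly in $L$.

**Lemma 6.** *Let $U_1,\dots,U_N$ be independent frames with law $q$, and let $q_0$ be the uniform law on frames. Uniformly in $q$,*
$$-\frac2L\mathrm{KL}(q\|q_0)\le\mathbb E\min_{V\in\mathcal V}\frac1N\sum_{j=1}^N\Xi_V(U_j)+\varepsilon+o(1).$$

*Proof.* Fix $V$, and put $m=L_0-\ell'$ and $p=(m-H)/2$. A uniform frame is $U=Z(Z^\top Z)^{-1/2}$, where $Z$ is standard Gaussian, and $U$ is independent of $Z^\top Z$. The matrices $Z^\top\Pi_i^VZ$ are independent Wishart matrices with $m$ degrees of freedom. The moments of Wishart determinants give
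$$\mathbb E_{q_0}\prod_i\det(JU^\top\Pi_i^VU)^{-p}=J^{-JHp}\prod_{h=0}^{H-1}\left[\frac{\Gamma(\frac{m-h}2-p)}{\Gamma(\frac{m-h}2)}\right]^J\frac{\Gamma(\frac{L-h}2)}{\Gamma(\frac{L-h}2-Jp)}.$$
Since $Jp=L/2-o(L)$, Stirling's formula shows that this is $\exp(o(L))$. Adding $\varepsilon I$ only lowers the left side. As $\Xi_V$ is bounded, we obtain $\mathbb E_{q_0}\exp(-\frac L2\Xi_V)\le\exp(o(L))$.

The function $\Xi_V(U)$ is Lipschitz in the projectors, in operator norm and uniformly in $U$. By the volume bound for nets of frames, some subset of $\mathcal V$ of size $\exp(C_\varepsilon\ell L)=\exp(o(NL))$ approximates every $\Xi_V$ to within $\varepsilon$. Summing over this subset,
$$\log\mathbb E_{q_0^{\otimes N}}\exp\Big(-\frac L2\min_V\sum_j\Xi_V(U_j)\Big)\le\frac{NL}2(\varepsilon+o(1)).$$
Now apply the Donsker–Varadhan inequality to $\mathrm{KL}(q^{\otimes N}\|q_0^{\otimes N})=N\,\mathrm{KL}(q\|q_0)$. ∎

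### C.4. Structure of the Outputs

We append one step to the sampler. Given $B$, it draws $U=(u_1,\dots,u_H)$ uniformly among the frames for which $BB^\top=U\Theta U^\top$ with $\Theta$ diagonal and decreasing. This step uses neither $S$ nor $\sigma$, and it commutes with rotations. It therefore maps every rotation-invariant prior to $q_0$. If it maps $r$ to $q$, then data processing gives
$$\mathrm{KL}(r\|\phi)\ge\mathrm{KL}(q\|q_0).\tag{15}$$

Call a list of $N$ frames *regular* if there is one $V\in\mathcal V$ such that every frame $U$ in the list satisfies
$$\sum_h\beta_hu_h^\top Su_h+\Xi_V(U)\le\max_\varpi\sum_h\Psi\big(\beta_h,x(\lambda_{\varpi(h)})\big)+C_0\varepsilon\tag{16}$$
for all $1/\alpha\ge\beta_1\ge\dots\ge\beta_H\ge0$. Here $C_0=O(1)$ is a sufficiently large constant.

**Lemma 7.** *Fix a typical spectrum, a parameter string, and $N$ seeds. Let the eigenvectors of $S$ be Haar distributed. For large $L$, the $N$ outputs are regular with probability at least $1-2J\exp(-c_\varepsilon\ell L)$.*

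*Proof.* Run the $N$ copies in parallel, and work in the eigenbasis of $S$. By Lemma 5, all outputs lie in $K=\operatorname{span}(Z,\dots,\Lambda^kZ)$, where $Z$ has $d=(k+1)Nw=o(L)$ columns. Rescale the entries of $Z$ to have variance $1/(JL_0)$.

*Step 1: removing few directions.* Regard $\sqrt J\,\Pi_iZ$ as an $L_0\times d$ matrix. The average of its $\ell$ largest singular values, and that of its $\ell$ smallest, have expectation $1+o(1)$. Both averages are $(\ell L_0)^{-1/2}$-Lipschitz in the underlying standard Gaussian entries. By Gaussian concentration, the following holds with the stated probability: for every $i\ge1$, all but $2\ell$ singular values lie in $[1-\varepsilon,1+\varepsilon]$.

On this event there is a subspace $\mathcal C\subset\mathbb R^d$, of codimension at most $2J\ell+H+J$, such that
$$\Pi_0Zc=0,\qquad\big|\sqrt J\|\Pi_iZc\|-\|c\|\big|\le\varepsilon\|c\|\qquad(c\in\mathcal C,\ i\ge1).\tag{17}$$
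Put $K_1=\sum_{j\le k}\Lambda^jZ\mathcal C$. Its codimension in $K$ is $O(J\ell)$.

*Step 2: splitting $K$.* Compress $\Lambda$ to $K$, and round the eigenvalues of the compression to multiples of $\varepsilon$. The rounded operator has $O(1/\varepsilon)$ distinct eigenvalues. Let $K_2$ be its smallest invariant subspace containing $K\ominus K_1$. Then $\dim K_2=O(J\ell/\varepsilon)$, which fixes the constant in $\ell'$. Moreover, $K\ominus K_2\subset K_1$, and the block of $\Lambda$ between $K_2$ and $K\ominus K_2$ has norm at most $\varepsilon$.

Choose $V_i\supset\Pi_iK_2$. Write an output as $U=X+D$, where the columns of $X$ lie in $K_2$ and those of $D$ in $K\ominus K_2$. Since $\Pi_i^VX=0$,
$$X^\top X+D^\top D=I,\qquad U^\top\Lambda U=X^\top\Lambda X+D^\top\Lambda D+O(\varepsilon),\qquad U^\top\Pi_i^VU\preceq D^\top\Pi_iD.\tag{18}$$

*Step 3: the polynomial.* Write $D=\sum_{j\le k}\Lambda^jZC_j$, where the columns of each $C_j$ lie in $\mathcal C$. Put $C(t)=\sum_jt^jC_j$ and $\kappa=\sum_j\|C_j\|$. By (17) and typicality,
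$$JD^\top\Pi_iD=C(t)^\top C(t)+O(\varepsilon\kappa^2)\qquad(t\in\Delta_i).\tag{19}$$
Since $\Pi_0D=0$, integration gives
$$D^\top D=\int C^\top C\,d\mu+O(\varepsilon\kappa^2),\qquad D^\top\Lambda D=\int t\,C^\top C\,d\mu+O(\varepsilon\kappa^2).$$
The moment matrix of $\mu$ is positive definite, so $\kappa^2=O(\operatorname{tr}\int C^\top C\,d\mu)=O(1+\varepsilon\kappa^2)$. For small $\varepsilon$, this gives $\kappa=O(1)$.

Let $\mathbf P=C^\top C+C'\varepsilon I$, with a sufficiently large $C'=O(1)$. By (18) and (19), $\Xi_V(U)\le\int\log\det\mathbf P\,d\mu$. In the notation of Lemma 4, $T=I+O(\varepsilon)$ and $R=U^\top\Lambda U+O(\varepsilon)$. Apply that lemma to $(XT^{-1/2},\,T^{-1/2}\mathbf PT^{-1/2})$. This normalization, and the replacement of $x_h$ by $x(\lambda_h)$, each cost $O(\varepsilon)$. We obtain (16). ∎

### C.5. Completion of the Proof

*All parameter strings.* Let $\mathcal B$ be the event that the spectrum is typical and that, for some parameter string, $N$ independent outputs fail to be regular with conditional probability greater than $1/L$ given $Y$.

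Under the pure noise law $\mathbb P_0$, the eigenvectors are Haar distributed given the spectrum. Lemma 7, Fubini's theorem, Markov's inequality and a union bound give
$$\mathbb P_0(\mathcal B)\le2^n\cdot2JL\exp(-c_\varepsilon\ell L).$$
By (14), $L^{-1}\log(1/\mathbb P_0(\mathcal B))\to\infty$. The true law $\mathbb P$ satisfies
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac M2\sum_h[a\lambda_h^*-\log(1+a\lambda_h^*)]=O(L).$$
Hence, by data processing,
$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal B))}\to0.$$
From now on, the spectrum is typical and $\mathcal B$ does not occur.

*The noise variance.* Only choices with $\mathcal G\ge-1$ matter. For these, (2) gives $M(\xi-1-\log\xi)\le1+Hx_1/(\alpha\sigma^2)=O(1+\xi)$. So $\xi\to1$, and hence $\sigma\to1$, uniformly over such choices. Since $\beta\le1/\alpha$, replacing $u_h^\top Su_h/\sigma^2$ by $u_h^\top Su_h$ in (2) costs $o_P(1)$.

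*The bound.* Drop the last term of (2), and bound its divergence term by (15) and Lemma 6. Write its first term as the expected average over the same $N$ draws. On regular lists, apply (16) to each draw with $\beta_h=\beta(\theta_h)$. Other lists have probability at most $1/L$, and violate (16) by at most $C_\varepsilon$, because $\Psi\ge0$. Uniformly in $(r,\phi,\sigma)$, we obtain
$$\mathcal G\le\Big\langle\max_\varpi\sum_hf(\theta_h,\lambda_{\varpi(h)})\Big\rangle_r+O(\varepsilon)+o_P(1).\tag{20}$$
By Lemma 3, the expression in angle brackets is at most $\mathcal G_k^*$. Since $\varepsilon$ is arbitrary, (i) follows.

For (ii), let $\theta_h^\circ=a\lambda_h$ if $\lambda_h>\tau_k$, and $\theta_h^\circ=0$ otherwise. Both $\theta$ and $\theta^\circ$ are in decreasing order. By Lemmas 2 and 3, the expression in angle brackets is below $\mathcal G_k^*$ by a fixed amount whenever $\theta$ lies outside a fixed neighborhood of $\theta^\circ$. If $\mathcal G\ge\mathcal G_k^*-o_P(1)$, then (20) forces the $r$-probability of that event to vanish. The eigenvalues of $B^\top B$ are $\sigma^2\theta_h$, and $\sigma\to1$. This proves (ii). ∎

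## References

Aaronson, S. Limitations of quantum advice and one-way communication. *Theory of Computing*, 1, 2005.

Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 2005.

Baik, J. and Silverstein, J. W. Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97, 2006.

Bishop, C. M. Variational principal components. *ICANN*, 1999.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

Chung, K.-M., Guo, S., Liu, Q., and Qian, L. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

Damanik, D. and Simon, B. Jost functions and Jost solutions for Jacobi matrices, II. *International Mathematics Research Notices*, 2006.

Dogariu, E. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

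Fox, C. and Parker, A. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 23, 2017.

Georgiou, T. T. and Lindquist, A. Kullback–Leibler approximation of spectral density functions. *IEEE Transactions on Information Theory*, 49, 2003.

Geronimo, J. S. and Case, K. M. Scattering theory and polynomials orthogonal on the real line. *Transactions of the AMS*, 258, 1980.

Guionnet, A. and Husson, J. Asymptotics of k dimensional spherical integrals and applications. *ALEA*, 19, 2022.

Guionnet, A. and Maïda, M. A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis*, 222, 2005.

Nakajima, S., Sugiyama, M., and Babacan, D. On Bayesian PCA: Automatic dimensionality selection and analytic solution. *ICML*, 2011a.

Nakajima, S., Sugiyama, M., and Babacan, D. Global solution of fully-observed variational Bayesian matrix factorization is column-wise independent. *NIPS*, 2011b.

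Nakajima, S., Tomioka, R., Sugiyama, M., and Babacan, S. D. Condition for perfect dimensionality recovery by variational Bayesian PCA. *Journal of Machine Learning Research*, 16, 2015.

Salimans, T., Kingma, D. P., and Welling, M. Markov chain Monte Carlo and variational inference: Bridging the gap. *ICML*, 2015.

Teh, Y. W., Newman, D., and Welling, M. A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. *Advances in NIPS 19*, 2007.

Tipping, M. E. and Bishop, C. M. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61, 1999.

Zhou, H. and Suzuki, T. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
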